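# Value-at-Risk Efficient Frontiers: Polynomial Expected Size under Gaussian Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The historic Value-at-Risk (V@R) of a portfolio can have exponentially many local minima, and the mean-V@R efficient frontier can consist of exponentially many linear pieces. We prove that the second phenomenon is unstable. Take any $N$ observations of $n$ asset returns in $[-1,1]$ and add independent normal noise of standard deviation $\sigma\le1$ to each entry. Then the expected number of pieces of the long-only frontier is bounded by a fixed polynomial in $N$, $n$ and $1/\sigma$. Expected returns may be prescribed in advance, or they may be the sample means if at least one exceedance is allowed. With prescribed expected returns the bound holds for every risk measure built from scenario losses by minima and maxima. This carries the polynomial shadow bounds of linear programming over to a class of nonconvex mixed integer problems.

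We also study the shape of the frontier for independent normal returns, with short sales permitted, a fixed confidence level above $1/2$, and $n$ at most a small multiple of $N$. With high probability its relative distance from a convex curve is $O(\log^2N/\max(n,N^{2/3}))$.

## 1 Introduction

An investor who measures risk by the Value-at-Risk (V@R) needs the whole trade-off between V@R and expected return. Gaivoronski & Pflug (2005) proposed to compute this efficient frontier directly from historical data, so that V@R could play the role which variance plays in Markowitz (1952). They found that V@R is a very irregular function of the portfolio, with local minima almost everywhere. Yet the frontiers which they traced on grids of a few hundred returns were fairly regular and close to convex.

In this paper we ask whether the frontier really is much simpler than the function. Minimization of historic V@R is NP-hard (Benati & Rizzi 2007). It requires a choice of the $k$ scenarios in which the loss may exceed V@R, followed by a linear program. The frontier is therefore the lower envelope of $\binom Nk$ convex curves. Our main result is that, after a small Gaussian perturbation of arbitrary bounded data, the long-only frontier has polynomially many linear pieces in expectation. This is so even when exponentially many local minima survive the perturbation.

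Two lines of research are closest to this result. For a single convex polyhedron, the expected size of a planar projection was bounded by Borgwardt (1987) for random data and by Spielman & Teng (2004) for perturbed data. See Kelner & Spielman (2006), Dadush & Huiberts (2020) and Bach & Huiberts (2025) for later developments. For purely discrete problems with perturbed linear objectives, polynomial bounds on the number of Pareto optima are due to Beier & Vöcking (2004), Beier, Röglin & Vöcking (2007), Röglin & Teng (2009) and Moitra & O'Donnell (2012).

Neither theory covers V@R. The relevant polyhedron is selected from exponentially many after the noise is seen, and the discrete choice carries no linear cost which could be perturbed. Enumeration of the exceedance sets loses a factor $\binom Nk$. Enumeration of bases, as in Matoušek (1995), gives bounds exponential in the dimension. Work on exact V@R optimization, such as Pang & Leyffer (2004) and Cesarone, Martino & Tardella (2021), concerns formulations and algorithms. We know of no earlier bound which is polynomial in $n$ and $k$ together.

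Section 2 defines the frontier and shows that it can be exponentially large. Section 3 states the main theorem and its extension to other risk measures. Section 4 draws two consequences for computation. Section 5 bounds the distance from convexity for normal returns with short sales. The longer proofs are collected in the Appendix.

## 2 Efficient frontiers based on historical data

Consider $n\ge2$ assets and observations $\xi^1,\dots,\xi^N\in\mathbb R^n$ of their returns, with average $e$. Portfolios belong to the simplex
$$\Delta=\{x\ge0:\ \mathbb 1^Tx=1\}.$$
Let $A$ be the matrix with rows $-\xi^i$, so that $Ax$ is the vector of scenario losses. For a confidence level $1-\alpha\in(0,1)$ put $k=\lfloor\alpha N\rfloor$, and let $Q(y)$ be the $(k+1)$-th largest coordinate of $y$. Given a vector $m$ of expected returns, not proportional to $\mathbb 1$, define
$$\text{V@R}(x)=m^Tx+Q(Ax).$$
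For $m=e$ this is the historic V@R of Gaivoronski & Pflug (2005). The boundary of the mean-V@R feasible set and the efficient frontier are
$$\Phi(\mu)=\min\{\text{V@R}(x):\ x\in\Delta,\ m^Tx=\mu\},\qquad \Phi^+(\mu)=\min_{\mu'\ge\mu}\Phi(\mu'),\tag{1}$$
where $\min_jm_j\le\mu\le\max_jm_j$. Both are continuous and piecewise linear. We write $\nu(\Phi)$ for the number of linear pieces of $\Phi$. On each of them $\Phi^+$ is the minimum of a linear function and a constant, so $\nu(\Phi^+)\le2\nu(\Phi)$.

Throughout, $s=N+n$ and $|\cdot|$ is the Euclidean norm. The letters $C,c$ denote positive constants which may change from line to line. They are absolute, except in Sections 5 and 7.3, where they may depend on $\alpha$.

### 2.1 Risk measures of min-max type

Let $\mathcal S$ be a nonempty family of proper subsets of $\{1,\dots,N\}$, closed under taking subsets. Put
$$\rho(y)=\min_{S\in\mathcal S}\ \max_{i\notin S}y_i.\tag{2}$$
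The sets with at most $k$ elements give $\rho=Q$. Every expression formed from the coordinates by minima and maxima can be written as (2). Examples are quantiles with unequal scenario probabilities, and the largest of several quantiles taken over different data windows.

The function $\rho$ is 1-Lipschitz in the maximum norm, and $\rho(y+t\mathbb 1)=\rho(y)+t$. The *exceedance set* $E(y)=\{i:y_i>\rho(y)\}$ belongs to $\mathcal S$ and attains the minimum in (2).

Call $\Delta_\mu=\{x\in\Delta:m^Tx=\mu\}$ a *slice*, and define
$$F(\mu)=\min_{x\in\Delta_\mu}\rho(Ax),\qquad F_S(\mu)=\min_{x\in\Delta_\mu}\max_{i\notin S}(Ax)_i.$$
For $\rho=Q$ we have $\Phi(\mu)=\mu+F(\mu)$. Each $F_S$ is convex. Its epigraph is the projection of a polyhedron with at most $2^s$ vertices, so $\nu(F_S)\le2^s$.

Let $\mathcal U$ be the collection of all sets $E(Ax)$ where $x$ minimizes $\rho(Ax)$ on some slice. Then $F=\min_{S\in\mathcal U}F_S$. Put
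$$M(A)=\sum_{S\in\mathcal U}\nu(F_S).$$
The lower envelope of $M$ segments has $O(M\log 2M)$ pieces (Sharir & Agarwal 1995). Therefore
$$M(A)\le4^s,\qquad \nu(F)\le Cs\,M(A).\tag{3}$$

### 2.2 A frontier with exponentially many pieces

Parametric linear programs can have exponentially many breakpoints (Murty 1980). For V@R there is a particularly simple example.

**Proposition 1** *For $1\le k<n$ there are $N=n+1$ observations for which, with $m=e$, we have $\nu(\Phi^+)\ge\binom nk$.*

Proof.

Let $\xi^1,\dots,\xi^n$ be the unit vectors and let $\xi^{n+1}=\mathbb 1+(2^{-1},\dots,2^{-n})$. The last scenario always has the largest return, so $-Q(Ax)$ is the $(k+1)$-th smallest coordinate of $x$. This is at most $1/(n-k)$, with equality exactly when $x$ is uniform on a set $J$ of $n-k$ assets.

These $\binom nk$ portfolios have distinct values of $e^Tx$. Thus $\Phi^+(\mu)\ge\mu-1/(n-k)$, with equality at exactly $\binom nk$ points. No linear piece can contain two of them. □

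The local minima in this example are stable. Around each of the uniform portfolios take the ball in $\Delta$ of radius $1/(3n)$ in the maximum norm. These balls are disjoint. On the boundary of each, $Q(Ax)$ exceeds its central value by at least $1/(3n^2)$. Hence $Q(Ax)$ keeps at least $\binom nk$ local minima when the data change by less than $1/(6n^2)$.

## 3 Size of the frontier under perturbation

Suppose now that
$$\xi^i=\bar\xi^i+\sigma g^i,\qquad \bar\xi^i\in[-1,1]^n,\qquad 0<\sigma\le1,\tag{4}$$
where the $\bar\xi^i$ are arbitrary and the $g^i$ are independent standard normal vectors. The bound on $\bar\xi^i$ only fixes the unit in which $\sigma$ is measured. In particular, the $\bar\xi^i$ may contain crashes, trends and serial dependence.

**Theorem 2** *Suppose that the data satisfy (4) and that either*

*(a) $m$ is an arbitrary fixed vector, or*

*(b) $m=e$ is the average of the perturbed data and $k\ge1$.*

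*Then the long-only curves (1) satisfy*
$$\mathbb E\,\nu(\Phi)+\mathbb E\,\nu(\Phi^+)\le\left(\frac{N+n}{\sigma}\right)^C,$$
*where $C$ is an absolute constant.*

For the data of Proposition 1, rescaled, noise of size $n^{-3}$ leaves exponentially many local minima with high probability when $k$ is a fixed fraction of $n$. The same noise reduces the frontier to polynomial expected size.

The proof uses nothing about quantiles beyond (2).

**Theorem 3** *Suppose that the data satisfy (4), that $m$ is fixed, and that $\rho$ is any function of the form (2). Then $\mathbb E\,M(A)\le(s/\sigma)^C$ and $\mathbb E\,\nu(F)\le(s/\sigma)^C$.*

The argument, given in the Appendix, has three steps.

1. *Nearly optimal portfolios form few clusters.* The noise contains a random linear function of the portfolio. After such a function is added to any objective, the nearly optimal points are covered by a bounded expected number of small balls (Lemma 7).

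2. *The clusters produce few exceedance sets.* Within a cluster, only scenarios with loss close to the threshold are in doubt. If such scenarios are exceedances, they can be discarded in advance without spoiling near optimality. The cluster is then located independently of them, and they are unlikely to be close to the threshold (Lemma 9).

3. *Each exceedance set produces few pieces.* We hold back a very small part of the noise. The first two steps give a short list of sets before this part is revealed. The remaining noise then controls the convex curve of each set on the list (Lemma 10).

Proof of Theorem 2 from Theorem 3.

Case (a) is the case $\rho=Q$. In case (b), $Q(y)$ is the minimum over $i$ of the $k$-th largest coordinate of $y$ with $y_i$ deleted. Hence $F=\min_iF^{(i)}$, where $F^{(i)}$ uses the other $N-1$ scenarios, $k-1$ exceedances and the same vector $e$.

Given $e$, the columns of the reduced matrix are independent and normal. Their covariance $\sigma^2(I-\mathbb 1\mathbb 1^T/N)$, in dimension $N-1$, has least eigenvalue $\sigma^2/N$. So the reduced matrix can be represented as $A'+\sigma N^{-1/2}G'$, where $G'$ is standard normal and independent of $(e,A')$. The entries of $A'$ are normal, with means in $[-1,1]$ and variances at most one.

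Condition on $(e,A')$, divide the data by $\Lambda=\max(1,\max|A'_{lj}|)$, and apply Theorem 3. The quantity $M$ of the reduced problem has expectation at most $\mathbb E(s\Lambda\sqrt N/\sigma)^C$, which is polynomial in $s/\sigma$. Sum over $i$ and apply the envelope bound as in (3). □

## 4 Computation of V@R efficient portfolios

Gaivoronski & Pflug (2005) minimize a smoothed V@R (SV@R), freeze the worst scenarios of the resulting portfolio, and finish with a linear program. We consider the version of this last step in which the scenario attaining the quantile is left free:
$$\min\{t:\ x\in\mathbb X,\ (Ax)_i\le t\ \text{ for }i\notin S\},\qquad \mathbb X=\{x\in\Delta:m^Tx\ge\mu\}.\tag{5}$$

**Corollary 4** *Assume (4). Fix $m$, a feasible $\mu$, and $\gamma\in(0,1)$. There is $\delta\ge(\gamma\sigma/s)^C$ such that the following holds with probability at least $1-\gamma$. If $x\in\mathbb X$ minimizes $Q(Ax)$ to within $\delta$, and $S$ indexes $k$ largest losses of $x$, then every solution of (5) is an exact global minimizer of $Q(Ax)$ on $\mathbb X$.*

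The proof is in Section 7.2. By Lemma 3 of Gaivoronski & Pflug (2005), their smoothed quantile with parameter $\epsilon$ is within $\epsilon$ of the quantile. So on this event its global minimizer with $\epsilon=\delta/2$, followed by (5), gives the exact optimum.

The grid of target returns can be dispensed with as well. By a *single V@R problem* we mean the exact minimization of $Q(Ax)-\theta m^Tx$ over the portfolios with $\mu_1\le m^Tx\le\mu_2$. This is quantile minimization for shifted data.

**Corollary 5** *Under the assumptions of Theorem 2, with probability at least $1-\gamma$, the whole frontier is obtained exactly from at most $(s/(\gamma\sigma))^C$ single V@R problems and parametric linear programs.*

Proof.

Consider case (a). Keep a list $\mathcal D\subseteq\mathcal U$, started by solving one single problem, together with the envelope $\min_{S\in\mathcal D}F_S$. For each piece of the envelope, solve the single problem with the interval and the slope of that piece.

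If no solution lies below its piece, the envelope is $F$. Otherwise some solution $x$ does. It is optimal on its own slice, so $E(Ax)\in\mathcal U\setminus\mathcal D$, and we add this set to the list. There are at most $M(A)$ rounds, with at most $CsM(A)$ problems in each. Theorem 3 and Markov's inequality give the claim. In case (b), apply this procedure to each $F^{(i)}$. □

These statements do not give a polynomial algorithm for a single V@R problem.

## 5 Distance of the frontier from convexity

For general data the frontier need not be close to convex, since with two assets $\Phi$ is just the V@R function. We therefore turn to normal returns, for which any nonconvexity is caused by sampling. In this section short sales are permitted. The constraint $x\ge0$ is dropped from (1), and $\mu$ ranges over $\mathbb R$.

**Theorem 6** *Fix $\alpha\in(0,1/2)$. There are $c,C>0$, depending only on $\alpha$, with the following property. Let $\xi^1,\dots,\xi^N$ be independent with a common nondegenerate normal distribution. Let $N\ge C$, $2\le n\le cN$ and $m=e$, and permit short sales. With probability at least $1-1/N$, the function $\Phi$ is positive and there is a convex function $\Psi$ such that*
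$$\left(1-\frac{C\log^2N}{\max(n,N^{2/3})}\right)\Phi(\mu)\le\Psi(\mu)\le\Phi(\mu)\qquad\text{for all }\mu.$$

The exponent $2/3$ is familiar from the distance between an empirical distribution function and its concave majorant (Kiefer & Wolfowitz 1976). Here the bound does not deteriorate when assets are added, although we optimize over all of them on the same sample. Beyond $N^{2/3}$ assets it improves. We do not claim that it is sharp.

## 6 Summary

We have shown that the long-only mean-V@R frontier of arbitrary bounded data has polynomial expected size after a small Gaussian perturbation, although its worst-case size is exponential. With high probability it can be traced exactly by polynomially many single optimizations. For prescribed expected returns, the size bound extends to all risk measures of min-max type. For normal returns with short sales, and with enough observations per asset, the frontier is also close to convex.

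These results give a rigorous form to the contrast which Gaivoronski and Pflug observed between V@R and its frontier. The exponent which our proof gives in Theorem 2 is large, and its best value remains open.

## 7 Appendix: proofs

A *$\delta$-minimizer* is a point where a function is within $\delta$ of its minimum. A set is *$\eta$-separated* if its points are at mutual distance at least $\eta$.

### 7.1 Nearly optimal portfolios and exceedance sets

The first lemma is a continuous relative of the isolation lemmas of Mulmuley, Vazirani & Vazirani (1987) and Beier & Vöcking (2006). It uses the proximal map of Moreau (1965). Estimate (6) is the one behind the theorem of Brøndsted & Rockafellar (1965).

**Lemma 7** *Let $R$ be continuous on a nonempty compact subset $X$ of the unit ball of $\mathbb R^n$, and let $v\sim N(0,\tau^2I)$. Suppose that $\eta>0$, $0<\gamma\le1$ and*
$$0\le\delta\le\frac{\gamma^3\tau\eta^2}{16n^{5/2}}.$$
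*Let $K$ be the largest size of an $\eta$-separated set of $\delta$-minimizers of $R(x)+v^Tx$ on $X$. Then $\mathbb EK\le\exp(2\gamma)$.*

Proof.

By symmetry we may consider $R(x)-v^Tx$. The function $g(u)=\max_{x\in X}(u^Tx-R(x))$ is convex and 1-Lipschitz. Put $\theta=\gamma\tau/\sqrt n$ and $r=\theta\eta/2$, and define
$$P(w)=\arg\min_u\Big\{g(u)+\frac{|u-w|^2}{2\theta}\Big\}.$$
The map $P$ is 1-Lipschitz, and $(w-P(w))/\theta$ is a subgradient of $g$ at $P(w)$. In particular $|w-P(w)|\le\theta$.

Let $x$ be a $\delta$-minimizer. Put $u=P(v+\theta x)$ and $y=(v+\theta x-u)/\theta$. Then
$$g(u)\ge g(v)+x^T(u-v)-\delta,\qquad g(v)\ge g(u)+y^T(v-u).$$
Adding these inequalities and using $x-y=(u-v)/\theta$, we obtain
$$|P(v+\theta x)-v|\le\sqrt{\theta\delta}\le\frac{\gamma r}{2n}.\tag{6}$$

Consequently the set $W(v)=\{w:|P(w)-v|\le r\}$ contains the ball of radius $r(1-\gamma/(2n))$ around $v+\theta x$. For $\eta$-separated points $x$ these balls are disjoint. If $\omega$ is the volume of a ball of radius $r$, then
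$$\operatorname{vol}W(v)\ge K\omega\Big(1-\frac\gamma{2n}\Big)^n\ge K\omega\exp(-\gamma).\tag{7}$$

Let $p$ be the density of $v$. We use Fubini's theorem and the inequality $|P(w)+u|\ge|w+u|-\theta$:
$$\mathbb E\operatorname{vol}W(v)=\int_{|u|\le r}\int p(P(w)+u)\,dw\,du\le\frac{\omega}{(2\pi\tau^2)^{n/2}}\int\exp\Big(-\frac{(|w|-\theta)_+^2}{2\tau^2}\Big)dw.$$
For $a>0$ we have $(|w|-\theta)_+^2\ge|w|^2/(1+a)-\theta^2/a$. With $a=\gamma/n$, the last expression is at most
$$\omega(1+a)^{n/2}\exp\Big(\frac{\theta^2}{2a\tau^2}\Big)\le\omega\exp(\gamma).$$
Comparison with (7) proves the lemma. □

The next lemma replaces the continuum of slices by finitely many *slabs* $\{x\in\Delta:\mu_1\le m^Tx\le\mu_2\}$.

**Lemma 8** *For every integer $D\ge1$ there are at most $nD$ slabs, depending only on $m$ and $D$, with the following property. If $R$ is $\Lambda$-Lipschitz on $\Delta$ in the $\ell_1$ norm, then every minimizer of $R$ on a slice is a $(2\Lambda/D)$-minimizer on one of these slabs.*

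Proof.

Let $m'<m''$ be consecutive distinct values among the $m_j$. For $\mu\in[m',m'']$, the slice is the convex hull of its intersections with the edges of $\Delta$ which join vertices $a,b$ with $m_a\le m'$ and $m_b\ge m''$. As $\mu$ varies, each of these points moves with $\ell_1$ speed at most $2/(m''-m')$.

Divide $[m',m'']$ into $D$ equal intervals. Two slices belonging to the same interval are at Hausdorff distance at most $2/D$ in $\ell_1$. The minima of $R$ on them therefore differ by at most $2\Lambda/D$. □

A *shift of size $\tau$* is a random matrix $Z=b\mathbb 1^T+\mathbb 1v^T$, where all coordinates of $b\in\mathbb R^N$ and $v\in\mathbb R^n$ are independent $N(0,\tau^2)$. In the next two lemmas $A=B+Z$, where $Z$ is a shift of size $\tau\le1$ and $B$ is a fixed matrix whose rows have norm at most $L$, with $L\ge1$. Thus
$$Ax=Bx+b+(v^Tx)\mathbb 1\qquad(x\in\Delta).\tag{8}$$

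Let $X\subseteq\Delta$ be a nonempty polytope. Call $S\in\mathcal S$ *$\delta$-admissible* for $(A,X)$ if some $\delta$-minimizer $x$ of $\rho(Ax)$ on $X$ satisfies
$$(Ax)_i\ge\rho(Ax)-\delta\quad(i\in S),\qquad (Ax)_i\le\rho(Ax)+\delta\quad(i\notin S).\tag{9}$$
The exceedance set of an exact minimizer is always admissible.

**Lemma 9** *Let $X$ be fixed, let $0<\gamma\le1$, and put*
$$\delta=\frac{\gamma^5\tau^3}{800L^2N^2n^{5/2}}.\tag{10}$$
*In the model (8), the expected number of $\delta$-admissible sets is at most $\exp(3\gamma)$.*

Proof.

Put $\eta=\gamma\tau/(5LN)$. Then $\delta\le L\eta$, and $2\delta$ satisfies the condition of Lemma 7. For $T\in\mathcal S$ define
$$\rho_T(y)=\min_{S\in\mathcal S,\ S\supseteq T}\ \max_{i\notin S}y_i\ \ge\ \rho(y).$$
The function $\rho_T(Ax)=\rho_T(Bx+b)+v^Tx$ does not depend on $b_i$ for $i\in T$.

Choose a maximal $\eta$-separated set $\mathcal Z_T$ of its $2\delta$-minimizers on $X$, as a function of $v$ and $(b_i)_{i\notin T}$. All sets involved are semialgebraic, so the choice can be made measurable. Lemma 7, applied conditionally on $b$, gives $\mathbb E\,\#\mathcal Z_T\le\exp(2\gamma)$. The functions
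$$d_i^T(x)=(Ax)_i-\rho_T(Ax)=(Bx)_i+b_i-\rho_T(Bx+b)$$
are $2L$-Lipschitz.

Let $S$ be admissible, with $x$ as in (9), and set
$$T=\{i\in S:\ (Ax)_i\le\rho(Ax)+6L\eta\}.$$
Since $S\supseteq T$, we have $\rho(Ax)\le\rho_T(Ax)\le\rho(Ax)+\delta$. Hence $x$ is a $2\delta$-minimizer of $\rho_T(Ax)$, and some $z\in\mathcal Z_T$ is within $\eta$ of $x$.

At $x$, the value of $d_i^T$ is at most $L\eta$ for $i\notin S$. It exceeds $5L\eta$ for $i\in S\setminus T$, and it lies in $[-2L\eta,6L\eta]$ for $i\in T$. Passing to $z$, we find
$$S=T\cup\{i\notin T:\ d_i^T(z)>3L\eta\},\tag{11}$$
$$-4L\eta\le d_i^T(z)\le8L\eta\qquad(i\in T).\tag{12}$$

By (11), the pair $(T,z)$ determines $S$. It remains to count the pairs which satisfy (12). Fix $T$ and condition on $v$ and $(b_i)_{i\notin T}$. For each $z\in\mathcal Z_T$, the variables $d_i^T(z)$, $i\in T$, are independent and normal with variance $\tau^2$. So (12) has probability at most $(5L\eta/\tau)^{\#T}=(\gamma/N)^{\#T}$. The expected number of pairs is at most
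$$\exp(2\gamma)\sum_T(\gamma/N)^{\#T}\le\exp(2\gamma)(1+\gamma/N)^N\le\exp(3\gamma).\qquad\square$$

We also need a bound for one convex curve. The sign constraints are not perturbed, so we prove it directly. The idea of separating vertices by random right-hand sides comes from Kelner & Spielman (2006).

**Lemma 10** *In the model (8), for every fixed $m$ and $S\in\mathcal S$, we have $\mathbb E\,\nu(F_S)\le(sL/\tau)^C$.*

Proof.

After deleting rows we may assume $S=\emptyset$. Then $F_S(\mu)$ is the minimum of $t+v^Tx$ over the points with $m^Tx=\mu$ of
$$\Pi=\{(x,t):\ x\in\Delta,\ Bx+b\le t\mathbb 1\}.$$

To a vertex of $\Pi$ attach the set $I$ of tight rows and the support $J$ of $x$. The system
$$B_{IJ}x_J+b_I=t\mathbb 1,\qquad \mathbb 1^Tx_J=1$$
determines the vertex, so $\#I\ge\#J$. Almost surely $\#I\le\#J$, because otherwise $b_I$ lies in one of finitely many fixed proper affine subspaces. Thus the system is square and nonsingular. Call any pair $(I,J)$ with this last property a *basis*.

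Call a basis *efficient* if, for some $\theta\in\mathbb R$, the function $t+v^Tx-\theta m^Tx$ is nonnegative on the cone
$$\{(x,t):\ \mathbb 1^Tx=0,\quad x_j\ge0\ (j\notin J),\quad (Bx)_i\le t\ (i\in I)\}.$$
This property does not depend on $b$. The cone is the tangent cone of $\Pi$ at a vertex with basis $(I,J)$. Hence a vertex with an efficient basis is optimal on its slice. Conversely, every breakpoint or endpoint of the graph of $F_S$ is the image of such a vertex. It suffices to count these vertices.

Put $\varepsilon=\tau^2/(8NL^2)$. Call a vertex *robust* if $x_j\ge\varepsilon/n$ for $j\in J$ and all rows outside $I$ have slack at least $\varepsilon$. Fix a basis. Let $x^0$ be the uniform portfolio on $J$, and put $b^0=-Bx^0-\mathbb 1_{I^c}$, so that $|b^0|^2\le4NL^2$.

Suppose that the basis gives a vertex $(x,t)$ for $b$. Put $b'=(1-\varepsilon)b+\varepsilon b^0$ and $x'=(1-\varepsilon)x+\varepsilon x^0$. Then
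$$Bx'+b'=(1-\varepsilon)(Bx+b)-\varepsilon\mathbb 1_{I^c},$$
so the same basis gives a robust vertex for $b'$. The map $b\mapsto b'$ has Jacobian $(1-\varepsilon)^N$, and $|b'|^2\le|b|^2+\varepsilon|b^0|^2$. It therefore multiplies the Gaussian measure of any set by at least
$$(1-\varepsilon)^N\exp(-2\varepsilon NL^2/\tau^2)\ge\tfrac12.$$
Condition on $v$ and sum over the efficient bases. We find that $\mathbb E\,\nu(F_S)$ is at most twice the expected number of robust vertices with efficient bases.

The portfolios $x,x'$ of two different robust vertices are at distance at least $\eta=\varepsilon/(2nL)$. This is clear if their supports differ. Otherwise take $i\in I\setminus I'$ and $i'\in I'$. The difference of the losses $i$ and $i'$ is nonnegative at $x$ and at most $-\varepsilon$ at $x'$, so $2L|x-x'|\ge\varepsilon$.

Put $\delta=\tau\eta^2/(16n^{5/2})$ and $D=\lceil2(L+s)/\delta\rceil$. If $\max_j|v_j|\le s$, the objective $\max_i(Bx+b)_i+v^Tx$ is $(L+s)$-Lipschitz in $\ell_1$. By Lemma 8, every portfolio which we are counting is then a $\delta$-minimizer on one of at most $nD$ fixed slabs. Apply Lemma 7 to each slab, conditionally on $b$ and with $\gamma=1$. This gives
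$$\mathbb E\,\nu(F_S)\le2\Big(nD\exp(2)+2^s\cdot2n\exp(-s^2/2)\Big)\le(sL/\tau)^C.\qquad\square$$

### 7.2 Proofs of Theorem 3 and Corollary 4

Proof of Theorem 3.

Put $\tau=\sigma/(2\sqrt s)$ and $L=6s^{3/2}$. Take $\delta$ from (10) with $\gamma=1$, and put
$$\tau'=\frac{\delta}{8s},\qquad D=\Big\lceil\frac{24s}{\delta}\Big\rceil.$$
The numbers $L$, $1/\tau'$ and $D$ are bounded by fixed powers of $s/\sigma$.

The covariance operator of a shift of size $\tau$ has norm at most $\tau^2(N+n)=\sigma^2/4$, and $\tau'\le\tau$. We may therefore represent the noise in $A$ as a sum $H+Z+Z'$ of independent centered Gaussian matrices. Here $Z$ and $Z'$ are shifts of sizes $\tau$ and $\tau'$, and the entries of $H$ have variance at most one. Write
$$B=\mathbb EA+H,\qquad A^0=B+Z,\qquad A=A^0+Z'.$$

Let $\mathcal G$ be the event that the entries of $H$ are at most $s$ in absolute value, and that the coordinates defining $Z$ and $Z'$ are at most $s\tau$ and $s\tau'$ in absolute value. Its complement has probability at most $Cs^2\exp(-s^2/2)$. By (3), the complement contributes at most a constant to $\mathbb EM(A)$. On $\mathcal G$ the entries of $B$, $A^0$ and $A$ are bounded by $6s$, so their rows have norm at most $L$. The entries of $Z'$ are bounded by $\delta/4$.

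Take the slabs of Lemma 8. Let $\mathcal C$ consist of all sets which are $\delta$-admissible for $(A^0,X)$ for at least one of these slabs $X$. This list does not depend on $Z'$.

We claim that $\mathcal U\subseteq\mathcal C$ on $\mathcal G$. Let $x$ minimize $\rho(Ax)$ on a slice. By Lemma 8 it is a $(\delta/2)$-minimizer on a slab $X$. Replacing $A$ by $A^0$ changes every scenario loss, and $\rho$ itself, by at most $\delta/4$. So $x$ is a $\delta$-minimizer of $\rho(A^0x)$ on $X$, and $S=E(Ax)$ satisfies (9) for $A^0$. This proves the claim.

Let $\mathcal G_0\supseteq\mathcal G$ be the event that the rows of $B$ and $A^0$ have norm at most $L$. It depends only on $H$ and $Z$. Apply first Lemma 10 conditionally on $(H,Z)$, and then Lemma 9 conditionally on $H$:
$$\mathbb EM(A)\le C+\mathbb E\Big[\mathbb I_{\mathcal G_0}\sum_{S\in\mathcal C}\mathbb E\big(\nu(F_S)\mid H,Z\big)\Big]\le C+(sL/\tau')^C\,nD\exp(3).$$
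This is at most $(s/\sigma)^C$. The bound on $\nu(F)$ follows from (3). □

Proof of Corollary 4.

Write the noise as $H+Z$, with $\tau$ as above, and put $\gamma_0=\gamma/5$. By Chebyshev's inequality, the rows of $B=\mathbb EA+H$ have norm at most $L=2s^{3/2}/\gamma_0$, except with probability $\gamma_0^2$.

Apply Lemma 9 to $\mathbb X$ with parameter $\gamma_0$. There is always at least one admissible set. So there is exactly one, except with probability at most $\gamma_0^2+\exp(3\gamma_0)-1\le\gamma$.

A set of $k$ largest losses of any $\delta$-minimizer is admissible. Hence $S$ is also a set of $k$ largest losses of an exact minimizer, and the value of (5) is the minimum of $Q(Ax)$. Every solution of (5) attains this minimum, because $Q(Ax)\le\max_{i\notin S}(Ax)_i$. □

### 7.3 Proof of Theorem 6

Besides Gaussian concentration for Lipschitz functions, we use three known results.

1. *Vapnik–Chervonenkis inequalities* (Boucheron, Bousquet & Lugosi 2005). Consider $N$ independent observations with law $\mathbb P$, and a class of sets of VC dimension $O(n)$. With probability at least $1-2\exp(-2a^2N)$, all empirical frequencies are within $C\sqrt{n/N}+a$ of the probabilities. Also, with probability at least $1-N^{-10}$, every set $E$ of the class contains between $\frac12N\mathbb P(E)-Cn\log N$ and $2N\mathbb P(E)+Cn\log N$ observations.

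2. *Kashin (1977), Garnaev & Gluskin (1984).* Let $G$ be a standard normal $N\times d$ matrix with $d<N$. With probability at least $1-2\exp(-cd)$, every $\lambda$ with $G^T\lambda=0$ satisfies $|\lambda|\le C\sqrt{(\log N)/d}\,\|\lambda\|_1$.

3. *The convex distance inequality* (Talagrand 1995). Let $K$ be a function of independent variables. Suppose that for each $w$ there is a set $I(w)$ of at most $M$ indices such that $K(w')\le K(w)+\#\{i\in I(w):w_i\ne w_i'\}$ for all $w'$. Then $K$ differs from its median by more than $a$ with probability at most $4\exp(-a^2/(4M))$.

We first reduce the problem to the plane. A superscript $\circ$ denotes subtraction of the average over the $N$ scenarios. If $\Sigma$ is the covariance of the returns, then $\text{V@R}(x)=Q(\Gamma^\circ\Sigma^{1/2}x)$ with a standard normal matrix $\Gamma$. The centered data are independent of $e$. So we may take $\Gamma$ independent of $e$, and condition on $e$.

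Use orthonormal coordinates for $\Sigma^{1/2}x$ whose first two axes span $\Sigma^{-1/2}\mathbb 1$ and $\Sigma^{-1/2}e$. The constraints fix the first two coordinates at a nonzero vector $u(\mu)$, affine in $\mu$. The other $d=n-2$ coordinates are free. Writing $\Gamma=(\Gamma_1,G)$ accordingly, we get
$$\Phi(\mu)=f(u(\mu)),\qquad f(u)=\inf_{h\in\mathbb R^d}Q(\Gamma_1^\circ u+G^\circ h).$$
The function $f$ is positively homogeneous on $\mathbb R^2$.

Let $z>0$ be the $(1-\alpha)$-quantile of the standard normal law. Apply the first result to halfspaces, and use concentration of the average row of $\Gamma$. If $n\le cN$, then with probability at least $1-C\exp(-cN)$,
$$\tfrac z2|w|\le Q(\Gamma^\circ w)\le2z|w|\qquad\text{for all }w\in\mathbb R^n.\tag{13}$$
On this event $f(u)\in[z/2,2z]$ for unit $u$, and the infimum may be restricted to $|h|\le4$.

The following lemma uses the reflection argument of Schechtman (1989).

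**Lemma 11** *Let $u,u'$ be unit vectors with $|u-u'|=2r\le1$. With probability at least $1-CN^{-10}$,*
$$|f(u)-f(u')|\le\begin{cases}Cr\,n^{-1/2}\log N&\text{if }n\ge N^{2/3},\\[2pt] C\sqrt{(r+N^{-1/3}\log N)/N}\ \log N&\text{if }n<N^{2/3}.\end{cases}$$

Proof.

The vectors $u+u'$ and $u-u'$ are orthogonal. Hence $\Gamma_1u=Y+rW$ and $\Gamma_1u'=Y-rW$, where $Y\sim N(0,(1-r^2)I)$, $W\sim N(0,I)$ and $G$ are independent.

*The case $n\ge N^{2/3}$.* Put $\chi(y)=\inf_hQ(y^\circ+G^\circ h)$. Condition on a matrix $G$ which satisfies the second result and has $Q(G^\circ h)\ge0$ for all $h$. By (13), the excluded matrices have negligible probability. By duality,
$$\min_h\|y-Gh\|_\infty=\max\{\lambda^Ty:\ G^T\lambda=0,\ \|\lambda\|_1\le1\}\le C\sqrt{(\log N)/n}\ |y|.$$
The function $\chi$ is finite, 2-Lipschitz in the maximum norm, and invariant under the range of $G$. So it is $C\sqrt{(\log N)/n}$-Lipschitz in the Euclidean norm.

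Given $Y$, the difference $\chi(Y+rW)-\chi(Y-rW)$ is odd in $W$ and therefore has mean zero. Gaussian concentration gives the claim.

*The case $n<N^{2/3}$.* Let $r_0=C_0N^{-1/3}\log N$, with $C_0$ large. We may assume $r\ge r_0$, since closer points can both be compared with a third point at distance about $5r_0$. Then $Nr\ge C_0n\log N$. Define
$$K(t)=\min_{|h|\le4}\#\{i:\ (Y^\circ+G^\circ h)_i+rW_i>t\},\qquad \bar K(t)=\mathbb E(K(t)\mid Y,G).$$

Apply the first result to slabs in the space of $(Y_i,G_i)$, where $G_i$ is a row of $G$, and to their intersections with $\{1<W_i\le2\}$. Centering only translates these slabs, by a bounded amount with overwhelming probability. Outside a set of $(Y,G)$ of probability $CN^{-10}$, we obtain two properties.

(i) For all $h$ and $t$, at most $CNr\sqrt{\log N}$ indices satisfy $|(Y^\circ+G^\circ h)_i-t|\le10r\sqrt{\log N}$.

(ii) With conditional probability at least $1/2$, for all $|h|\le4$ and $t\in[z/4,3z]$, at least $cNr$ indices satisfy
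$$|(Y^\circ+G^\circ h)_i-t|\le r,\qquad 1<W_i\le2.\tag{14}$$

Fix such $(Y,G)$. Clipping all $W_i$ at $\pm10\sqrt{\log N}$ changes $W$ with probability at most $2N^{-49}$. For the clipped variables the third result applies, with $I(w)$ the set in (i) at an optimal $h$. Thus, for each $t$, with conditional probability at least $1-CN^{-10}$,
$$|K(t)-\bar K(t)|\le C\sqrt{Nr}\,\log N.\tag{15}$$

Next we bound the slope of $\bar K$. As a function of $W_i$ alone, $K(t)$ is nondecreasing and has at most one jump, of height one. Denote its position by $w_i$, with $w_i=\infty$ if there is none. Let $\varphi$ be the standard normal density. Differentiating the Gaussian integral gives
$$-\bar K'(t)=\frac1r\sum_i\mathbb E(W_iK(t)\mid Y,G)=\frac1r\sum_i\mathbb E(\varphi(w_i)\mid Y,G).$$
Suppose that $i$ satisfies (14) at an optimal $h$. Then lowering $W_i$ to $-1$ lowers $K(t)$, so $w_i\in[-1,2]$. By (ii),
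$$-\bar K'(t)\ge cN\qquad(z/4\le t\le3z).\tag{16}$$

Let $t_0\in[z/4,3z]$ minimize $|\bar K(t)-k|$. This point depends only on $(Y,G)$. Put $a=C_1\sqrt{r/N}\log N$, with $C_1$ large, and
$$q=\min_{|h|\le4}Q(Y^\circ+G^\circ h+rW).$$
Then $q\le t$ exactly when $K(t)\le k$. On the event (13), $q-f(u)$ is $r$ times the average of the $W_i$. Except with probability $CN^{-10}$, we thus have $|q-f(u)|\le a$ and $q\in[z/4,3z]$.

If $t_0+a\le3z$, then (15) and (16) give $K(t_0+a)\le k$, and so $q\le t_0+a$. Otherwise this bound follows from $q\le3z$. In the same way $q\ge t_0-a$. Hence $|f(u)-t_0|\le2a$, except with probability $CN^{-10}$.

Replacing $W$ by $-W$ preserves the conditional law and leaves $t_0$ unchanged. So the same estimate holds for $f(u')$, and the lemma follows. □

Proof of Theorem 6.

Put $\zeta=\log^2N/\max(n,N^{2/3})$. By Young's inequality, for any fixed $\varepsilon>0$ both bounds of Lemma 11 are at most $\varepsilon r^2+C_\varepsilon\zeta$.

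Apply the lemma to all pairs at distance at most one among $N^2$ equally spaced points of the unit circle. With overwhelming probability the rows of $\Gamma_1^\circ$ have norm at most $N$. Then $f$ is $N$-Lipschitz, and passing to arbitrary points costs $O(1/N)$. Distant points are joined by at most four short steps. So with probability at least $1-1/N$, both (13) and
$$|f(u)-f(u')|\le\tfrac z8|u-u'|^2+C\zeta$$
hold for all unit vectors $u,u'$.

For large $N$ we have $f(u')-C\zeta\ge z/4$. Since $u^Tu'=1-|u-u'|^2/2$,
$$(f(u')-C\zeta)\,u^Tu'\le f(u')-C\zeta-\tfrac z8|u-u'|^2\le f(u).$$
By homogeneity, the convex function
$$\psi(u)=\sup_{|u'|=1}(f(u')-C\zeta)\,u^Tu'$$
is at most $f$ on all of $\mathbb R^2$. Taking $u'=u/|u|$ gives
$$\psi(u)\ge f(u)-C\zeta|u|\ge(1-2C\zeta/z)f(u).$$
The function $\Psi(\mu)=\psi(u(\mu))$ has the required properties. □
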